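# The sequential subspace projection method reaches the threshold value on Gaussian tensors of even order

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sequential subspace projection method (SSPM) seeks an extreme Z-eigenvalue of a supersymmetric tensor by exact optimization over a sequence of planes. We determine the value it attains on a Gaussian tensor of fixed even order $m\geqslant4$, as the dimension tends to infinity, from a starting point independent of the tensor. For every $\delta>0$, a number of iterations depending only on $m$ and $\delta$ brings the objective within $\delta$ of $2\sqrt{(m-1)/m}$, with probability tending to one. This is the threshold energy of the spherical spin glass, and it lies strictly below the largest Z-eigenvalue. The iteration is not perturbed, and its step length is not restricted. The same conclusion holds for every rule that steps forward along the gradient great circle and satisfies a sufficient ascent inequality. The proof rests on a stability theorem that relates a tensor iteration to the polynomials generated by the same recurrence on a matrix. Odd orders are not covered, and no rate of convergence is given.

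KEY WORDS: extreme Z-eigenvalue; Gaussian tensor; subspace projection; exact line search; saddle point; threshold energy

## 1. INTRODUCTION

The Z-eigenvalues of a tensor, defined by Qi [1] and Lim [2], extend the eigenvalues of a symmetric matrix. Let $\mathcal A$ be a real supersymmetric tensor of order $m$ and dimension $n$. Write $\mathcal A\mathbf x^m=\langle\mathcal A,\mathbf x^{\otimes m}\rangle$, and let $m\mathcal A\mathbf x^{m-1}$ denote the gradient of this form. A Z-eigenpair solves
$$\mathcal A\mathbf x^{m-1}=\lambda\mathbf x,\qquad\|\mathbf x\|=1.$$
The largest Z-eigenvalue is the maximum of $\mathcal A\mathbf x^m$ on the unit sphere, and computing it is NP-hard [3]. In practice one uses local iterations, such as the shifted power method of Kolda and Mayo [4].

Hao, Cui and Dai [5] proposed SSPM, which maximizes the form exactly over the unit circle of $\operatorname{span}\{\mathbf x_k,\mathcal A\mathbf x_k^{m-1}\}$. They showed that its residual tends to zero, and they compared it experimentally with the power method. Their theory does not say how large the computed value is, although the method is designed to find extreme values.

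We answer this question for Gaussian tensors of even order. Let
$$\mathcal A=n^{-1/2}\operatorname{sym}(\mathcal G),\tag{1.1}$$
where $\mathcal G$ has $n^m$ independent standard normal entries and $\operatorname{sym}$ averages over permutations of the indices. Then $\mathcal A\mathbf x^m$ is the energy per site of the pure spherical spin glass. For even $m\geqslant4$, Auffinger, Ben Arous and Černý [6] proved that the largest Z-eigenvalue converges in probability to a constant $E_0=E_0(m)$ strictly greater than
$$E=2\sqrt{\frac{m-1}{m}}.\tag{1.2}$$
For $m=4$, we have $E\approx1.732$ and $E_0\approx1.794$. There are, in expectation, exponentially many saddle points at levels between $0$ and $E$.

Cugliandolo and Kurchan [7] predicted that local dynamics at low temperature approach the level $E$. Subag [8] reached this level with an algorithm based on the Hessian, and El Alaoui, Montanari and Sellke [9] reached it by message passing. Huang and Sellke [10] showed that algorithms with a dimension-free Lipschitz dependence on the tensor cannot exceed it. The closest result to ours is that of Sellke [11], who proved that Langevin dynamics attains $E$ in the low temperature limit. His argument uses thermal noise to leave saddle points, and he notes that it does not settle the noise-free case [11, Remark 1.5].

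Stable manifold theorems show that many gradient methods avoid strict saddle points almost surely [12, 13]. They give no bound on the time required, which can be exponential in the dimension [14]. SSPM presents further difficulties: its step can be arbitrarily long relative to the gradient, can point backward, and can depend discontinuously on the current point.

Our main result is Theorem 4.6. For even $m\geqslant4$ and a starting point independent of (1.1), it gives a number $K=K(m,\delta)$ such that the SSPM iterates satisfy
$$\lim_{n\to\infty}\mathbb P\left(|\mathcal A\mathbf x_k^m-E|\leqslant\delta\right)=1\qquad\text{for every fixed }k\geqslant K.$$
The upper bound agrees with [9, 10] and is the easy half. The new assertion is the lower bound: saddle points delay the method for only boundedly many iterations. It holds simultaneously for a large class of step rules, even if the steps are chosen with full knowledge of the tensor.

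Section 2 describes SSPM and this class of rules. Section 3 replaces the random tensor by a deterministic limit. Section 4 contains the convergence analysis. Section 5 draws consequences for the algorithms of [5], and Section 6 discusses the limits of the result.

## 2. SEQUENTIAL SUBSPACE PROJECTION AND OTHER STEP RULES

Throughout the paper, $m\geqslant4$ is even and $p=m-1$. Norms of vectors and tensors are Euclidean. For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. Description of SSPM

For a unit vector $\mathbf x_k$, put
$$\lambda_k=\mathcal A\mathbf x_k^m,\qquad\mathbf z_k=\mathcal A\mathbf x_k^p-\lambda_k\mathbf x_k.$$
If $\mathbf z_k=0$, we keep the sequence constant from then on. Otherwise the next point has the form
$$\mathbf x_{k+1}=\cos\theta_k\,\mathbf x_k+\sin\theta_k\,\frac{\mathbf z_k}{\|\mathbf z_k\|},\qquad|\theta_k|\leqslant\frac\pi2.\tag{2.3}$$
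SSPM [5, Algorithm 3.1] chooses $\theta_k$ to maximize $\lambda_{k+1}$, with ties broken arbitrarily. Since $m$ is even, the range of $\theta_k$ only fixes the sign of $\mathbf x_{k+1}$. This sign affects neither the later planes nor the later values.

### 2.2. Admissible sequences

**Definition 2.1**
Let $\kappa>0$. A finite or infinite sequence of the form (2.3) is *$\kappa$-admissible* if every step satisfies

(a) $\lambda_{k+1}-\lambda_k\geqslant\kappa\|\mathbf z_k\|^2$;

(b) $\theta_k\geqslant0$ or $\theta_k^2\geqslant\kappa\|\mathbf z_k\|$.

Condition (a) is a sufficient ascent inequality of the kind used in [5, Lemma 4.2]. Condition (b) excludes short backward steps and is automatic for rules that only step forward.

**Lemma 2.2**
If $|\mathcal A\mathbf x^m|\leqslant M$ on the unit sphere, then every SSPM sequence is $\kappa$-admissible with $\kappa=2/(m^2M)$.

*Proof*
Let $\varphi(\theta)$ be the objective on the great circle in (2.3). It is a trigonometric polynomial of degree at most $m$, and $\varphi'(0)=m\|\mathbf z_k\|$. Bernstein's inequality gives $|\varphi^{(j)}|\leqslant m^jM$. Hence
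$$\bigl|\varphi(\theta)-\lambda_k-m\|\mathbf z_k\|\theta\bigr|\leqslant\tfrac12m^2M\theta^2.\tag{2.4}$$
Taking $\theta=\|\mathbf z_k\|/(mM)$ shows that $\lambda_{k+1}-\lambda_k\geqslant\|\mathbf z_k\|^2/(2M)$, which implies (a).

Suppose that $\theta_k<0$. As $\varphi$ has period $\pi$, the point $\theta_k$ maximizes it on $\mathbb R$. Thus $\varphi'(\theta_k)=0$ and $\varphi''(\theta_k)\leqslant0$. Expanding $\varphi'$ at $\theta_k$ gives $m\|\mathbf z_k\|=\varphi'(0)\leqslant m^3M\theta_k^2/2$, which is (b). □

By (2.4), the shifted power method with a fixed shift of at least $(m+1)M$ is also admissible, with $\kappa$ depending only on $m$, $M$ and the shift.

## 3. THE LIMIT TENSOR

We construct a deterministic tensor in Subsection 3.1. In Subsection 3.2, we show that it describes any fixed number of iterations on (1.1). The reduction uses Gaussian conditioning, as in Bolthausen [15]. Related expansions of matrix iterations over trees appear in [16].

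### 3.1. Construction

Let $H_{-1}=\{0\}$ and $H_0=\mathbb R\xi$, where $\|\xi\|=1$. Given $H_{j-1}\subset H_j$, set
$$U_j=\operatorname{Sym}^pH_j\ominus\operatorname{Sym}^pH_{j-1},\qquad H_{j+1}=H_j\oplus WU_j,$$
where $WU_j$ is a new isometric copy of $U_j$. Each $H_j$ is finite-dimensional. With $H=\bigcup_jH_j$, we obtain an isometry $W$ from $\operatorname{Sym}^pH$ onto the orthogonal complement of $\xi$ in $H$.

Define a supersymmetric tensor $\mathcal T$ on $H$ by $\mathcal T\mathbf x^m=\sqrt m\,\langle\mathbf x,W\mathbf x^{\otimes p}\rangle$. Then
$$\mathcal T\mathbf x^p=\frac1{\sqrt m}\left(W\mathbf x^{\otimes p}+p\,(W^*\mathbf x)[\mathbf x^{\otimes(p-1)}]\right),\tag{3.5}$$
where the brackets denote contraction in the first $p-1$ factors. Clearly $|\mathcal T\mathbf x^m|\leqslant\sqrt m$ on the unit sphere.

**Lemma 3.1**
Every unit vector $\mathbf x\in H$ satisfies $\mathcal T\mathbf x^m\leqslant E$. For each $j$, the residual $\mathcal T\mathbf x^p-(\mathcal T\mathbf x^m)\mathbf x$ is bounded away from zero on the unit sphere of $H_j$.

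*Proof*
Let $\omega_j$ be the squared norm of the projection of $\mathbf x$ on $H_j$. By the Cauchy–Schwarz inequality in each $WU_{j-1}$,
$$\langle\mathbf x,W\mathbf x^{\otimes p}\rangle\leqslant\sum_{j\geqslant1}\sqrt{(\omega_j-\omega_{j-1})(\omega_{j-1}^p-\omega_{j-2}^p)}.$$
Terms with $\omega_{j-1}=0$ vanish. With $\beta=(p-1)/2$, every other term is at most
$$\frac12\left(\sqrt p\,\omega_{j-1}^\beta(\omega_j-\omega_{j-1})+\frac{\omega_{j-1}^p-\omega_{j-2}^p}{\sqrt p\,\omega_{j-1}^\beta}\right)\leqslant\frac{\sqrt p}2\int_{\omega_{j-2}}^{\omega_j}\omega^\beta\,d\omega.$$
The sum is therefore at most $\sqrt p/(\beta+1)=2\sqrt p/m$. This proves the first claim.

If $\mathbf x\in H_i\setminus H_{i-1}$, then $W\mathbf x^{\otimes p}\notin H_i$, while the other terms of the residual lie in $H_i$. So the residual never vanishes on unit vectors, and compactness gives the second claim. □

### 3.2. Reduction to the limit tensor

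**Lemma 3.2**
Fix $k$. Let $\mathcal A$ be given by (1.1), and let $\mathbf x_0$ be a unit vector independent of $\mathcal A$. For large $n$, there is a random linear isometry $\iota:H_{k+1}\to\mathbb R^n$ such that $\iota\xi=\mathbf x_0$, such that $\mathcal A(\iota\mathbf x)^p\in\iota H_{j+1}$ whenever $\mathbf x\in H_j$ and $j\leqslant k$, and such that
$$\sup_{\mathbf x\in H_k,\ \|\mathbf x\|=1}\|\mathcal A(\iota\mathbf x)^p-\iota\mathcal T\mathbf x^p\|\longrightarrow0\quad\text{in probability}.\tag{3.6}$$

*Proof*
Condition on $\mathbf x_0$. The tensor $\sqrt n\mathcal A$ is a standard Gaussian vector in $\operatorname{Sym}^m\mathbb R^n$. We define $\iota$ inductively and identify $H_j$ with its image. Put
$$\mathcal K_j=\operatorname{sym}(\mathbb R^n\otimes\operatorname{Sym}^pH_j).$$
At stage $j$, the projection of $\sqrt n\mathcal A$ on $\mathcal K_{j-1}$ has been revealed, and it determines $\iota$ on $H_j$. Conditionally, the projection on $\mathcal K_{j-1}^\perp$ is standard Gaussian.

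We next reveal the projection on
$$\mathcal K_j\ominus\mathcal K_{j-1}=\mathcal D_j\oplus\operatorname{sym}(H_j^\perp\otimes U_j),$$
where $\mathcal D_j$ is a subspace of $\operatorname{Sym}^mH_j$ and so has dimension bounded independently of $n$. The map $\sqrt m\operatorname{sym}$ is an isometry on $H_j^\perp\otimes U_j$. Thus, for an orthonormal basis $(u_i)$ of $U_j$, the new projection equals
$$\sqrt m\sum_i\operatorname{sym}(\mathbf g_i\otimes u_i)$$
plus an element of $\mathcal D_j$ that is bounded in probability. Here the $\mathbf g_i$ are conditionally independent standard Gaussian vectors in $H_j^\perp$. Define the vectors $\iota Wu_i$ by Gram–Schmidt orthonormalization of the $\mathbf g_i$. Then $\|n^{-1/2}\mathbf g_i-\iota Wu_i\|\to0$ in probability.

Summing over $j\leqslant k$, we find that the projection of $\mathcal A$ on $\mathcal K_k$ differs from the restriction of $\mathcal T$ to $H_{k+1}$ by a tensor whose norm tends to zero in probability. Finally, for $\mathbf x\in H_j$, the vector $\mathcal A\mathbf x^p$ depends only on the projection of $\mathcal A$ on $\mathcal K_j$, and that projection lies in $\operatorname{Sym}^mH_{j+1}$. Both claims follow. □

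## 4. CONVERGENCE ANALYSIS

We first study a general iteration for $\mathcal T$, which may use all earlier points. Let $\mathbf x_0=\xi,\mathbf x_1,\ldots$ be unit vectors with
$$\mathbf x_{k+1}=\sum_{j\leqslant k}\left(a_{kj}\mathbf x_j+\eta_{kj}\mathcal T\mathbf x_j^p\right).\tag{4.7}$$
The coefficients are arbitrary real numbers. On a matrix, the same recurrence would generate the polynomials
$$P_0=1,\qquad P_{k+1}(s)=\sum_{j\leqslant k}(a_{kj}+\eta_{kj}s)P_j(s).$$
To allow unbounded coefficients, we measure elapsed time by $\Lambda_t$ and distance travelled by $\ell_t$, where
$$w_k=1+\log\Bigl(1+\sum_{j\leqslant k}(|a_{kj}|+|\eta_{kj}|)\Bigr),\qquad\Lambda_t=\sum_{k<t}w_k,\qquad\ell_t=\sum_{k<t}\|\mathbf x_{k+1}-\mathbf x_k\|.$$
Note that $\Lambda_t\geqslant t$.

**Assumption 4.1**
The iteration slows down on average: $\ell_t/\Lambda_t\to0$.

We shall prove that $P_t$ then grows subexponentially on $[-E,E]$. The link between $\mathbf x_t$ and $P_t$ is the operator $N$ on $H$ defined recursively by
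$$N\xi=\xi,\qquad NW=W(N_1+\cdots+N_p),$$
where $N_i$ acts as $N$ on the $i$th factor. It is self-adjoint, preserves every $H_j$, and has positive integer eigenvalues. If the elements of $H$ are expanded over rooted trees, $N$ counts the leaves. Informally, $\langle\mathbf x_t,N\mathbf x_t\rangle$ measures the sensitivity of $\mathbf x_t$ to the starting point.

The first lemma shows that a slow iteration cannot be exponentially sensitive. Its use of moments of arbitrarily high order is analogous to the use of high derivatives in Yomdin's bound on volume growth [17].

**Lemma 4.2**
Under Assumption 4.1, $\log\langle\mathbf x_t,N\mathbf x_t\rangle=o(\Lambda_t)$.

*Proof*
Fix $\alpha\geqslant1$. For a unit vector $\mathbf x$, let $\nu_1,\ldots,\nu_p$ be independent random variables whose law is the spectral measure of $N$ at $\mathbf x$. Then
$$\|N^\alpha W\mathbf x^{\otimes p}\|^2=\mathbb E(\nu_1+\cdots+\nu_p)^{2\alpha}.$$
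Let $\nu'$ and $\nu''$ be the largest and second largest of these variables. For any $B>0$,
$$(\nu_1+\cdots+\nu_p)^\alpha\leqslant e(\nu')^\alpha+(p^2\alpha B)^\alpha+p^\alpha(\nu')^\alpha\mathbf 1_{\{\nu''>B\}}.$$
Indeed, the first term covers the case $\nu''\leqslant\nu'/(p\alpha)$, the second covers $\nu'/(p\alpha)<\nu''\leqslant B$, and the third covers $\nu''>B$.

Put $\tau=\|\mathbf 1_{\{N>B\}}\mathbf x\|$. By independence,
$$\mathbb E(\nu')^{2\alpha}\leqslant p\|N^\alpha\mathbf x\|^2,\qquad\mathbb E\bigl[(\nu')^{2\alpha}\mathbf 1_{\{\nu''>B\}}\bigr]\leqslant p^2\tau^2\|N^\alpha\mathbf x\|^2.$$
For the second term of (3.5), we have
$$\|N^\alpha(W^*\mathbf x)[\mathbf x^{\otimes(p-1)}]\|\leqslant\|N_p^\alpha W^*\mathbf x\|\leqslant\|(N_1+\cdots+N_p)^\alpha W^*\mathbf x\|\leqslant\|N^\alpha\mathbf x\|.$$
Consequently
$$\|N^\alpha\mathcal T\mathbf x^p\|\leqslant\left(p+e\sqrt p+p^{\alpha+1}\tau\right)\|N^\alpha\mathbf x\|+(p^2\alpha B)^\alpha.\tag{4.8}$$

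Set $d=p^{-\alpha-1}$ and $\mu_k=\max_{j\leqslant k}\|N^\alpha\mathbf x_j\|$. Divide the indices into consecutive epochs. An epoch beginning at $i$ continues as long as $\|\mathbf x_j-\mathbf x_i\|\leqslant d/2$. At most $1+2\ell_t/d$ epochs begin before time $t$.

For $j$ in the epoch beginning at $i$, choose $B$ by $B^\alpha=2\mu_i/d$. Then $\|\mathbf 1_{\{N>B\}}\mathbf x_i\|\leqslant d/2$, and hence $\|\mathbf 1_{\{N>B\}}\mathbf x_j\|\leqslant d$. By (4.8),
$$\|N^\alpha\mathcal T\mathbf x_j^p\|\leqslant(p+e\sqrt p+1)\mu_j+D\mu_i,\qquad D=2(p^2\alpha)^\alpha/d.$$
Since $\mu_k$ is nondecreasing, (4.7) now gives
$$\mu_{k+1}\leqslant Ce^{w_k}\max\{\mu_k,D\mu_i\}$$
for every $k$ in that epoch. The constant $C\geqslant1$ depends on $m$ but not on $\alpha$. When this inequality is iterated, the factor $D$ occurs only once per epoch. As $\mu_0=1$, we obtain
$$\log\mu_t\leqslant(1+\log C)\Lambda_t+(1+2\ell_t/d)\log D.$$
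By Jensen's inequality, $1\leqslant\langle\mathbf x_t,N\mathbf x_t\rangle\leqslant\mu_t^{1/\alpha}$. Therefore
$$\limsup_{t\to\infty}\frac{\log\langle\mathbf x_t,N\mathbf x_t\rangle}{\Lambda_t}\leqslant\frac{1+\log C}{\alpha}.$$
Letting $\alpha\to\infty$ proves the lemma. □

Next we express the same quantity by a linear recurrence. For a Euclidean space $Y$, consider the orthogonal sum
$$\mathcal F=\mathbb R\Omega\oplus\bigoplus_{k\geqslant1}(Y\otimes Y)^{\otimes k},\qquad\|\Omega\|=1.$$
An empty tensor product is read as $\Omega$. For $f\in Y\otimes Y$, define $S(f)\Omega=f$ and
$$S(f)(f_1\otimes\cdots\otimes f_k)=f\otimes f_1\otimes\cdots\otimes f_k+\langle f,f_1\rangle\,f_2\otimes\cdots\otimes f_k.$$
These are Voiculescu's semicircular operators on the full Fock space [18]; only their definition is needed here.

Since $m$ is even, we may set
$$\mathbf y_j=\mathbf x_j^{\otimes(m-2)/2},\qquad f_j=\mathbf y_j\otimes\mathbf y_j,$$
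so that $\langle f_i,f_j\rangle=\langle\mathbf x_i,\mathbf x_j\rangle^{p-1}$. Up to any fixed time, the $\mathbf y_j$ lie in a finite-dimensional space $Y$. Define
$$V_0=\Omega,\qquad V_{k+1}=\sum_{j\leqslant k}\Bigl(a_{kj}+\eta_{kj}\frac E2S(f_j)\Bigr)V_j.\tag{4.9}$$

**Lemma 4.3**
For every $t$, we have $\|V_t\|^2=\langle\mathbf x_t,N\mathbf x_t\rangle$.

*Proof*
We claim that there are scalars $r_t$ and $R_{tj}$ for which both
$$\mathbf x_t=r_t\xi+\sum_{j<t}R_{tj}W\mathbf x_j^{\otimes p}\qquad\text{and}\qquad V_t=r_t\Omega+\sum_{j<t}R_{tj}\sqrt p\,f_j\otimes V_j.$$
This is clear for $t=0$. If it holds up to $t$, then (3.5) and $E/2=\sqrt{p/m}$ give
$$\mathcal T\mathbf x_t^p=\frac1{\sqrt m}\Bigl(W\mathbf x_t^{\otimes p}+p\sum_{j<t}R_{tj}\langle f_t,f_j\rangle\mathbf x_j\Bigr),$$
$$\frac E2S(f_t)V_t=\frac1{\sqrt m}\Bigl(\sqrt p\,f_t\otimes V_t+p\sum_{j<t}R_{tj}\langle f_t,f_j\rangle V_j\Bigr),$$
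and likewise at all earlier indices. The coefficients agree, so the claim follows for $t+1$.

Both $\Gamma_{tu}=\langle\mathbf x_t,N\mathbf x_u\rangle$ and $\Gamma_{tu}=\langle V_t,V_u\rangle$ therefore satisfy
$$\Gamma_{tu}=r_tr_u+p\sum_{i<t}\sum_{j<u}R_{ti}R_{uj}\langle f_i,f_j\rangle\Gamma_{ij}.$$
This recurrence has a unique solution. □

It remains to bound $\|V_t\|$ from below. The operators in (4.9) do not commute and the coefficients have arbitrary signs, so exponentially large cancellation must be ruled out.

Regard $Y\otimes Y$ as a space of matrices. For real $s$, define a linear functional $\chi_s$ on $\mathcal F$ by $\chi_s(\Omega)=1$, $\chi_s(f)=s\operatorname{tr}f$, and
$$\chi_s(f\otimes f'\otimes v)=s\,(\operatorname{tr}f)\,\chi_s(f'\otimes v)-\langle f,f'\rangle\chi_s(v).\tag{4.10}$$
Then $\chi_s(S(f)v)=s\,(\operatorname{tr}f)\,\chi_s(v)$. Since $\operatorname{tr}f_j=1$, we have the exact identity
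$$\chi_s(V_t)=P_t(sE/2).\tag{4.11}$$
The functional $\chi_s$ is unbounded on $\mathcal F$. The next lemma shows that it is nearly bounded on time-ordered products along a slowly moving sequence.

**Lemma 4.4**
For every $\varepsilon>0$, there are $\kappa',\Lambda_*>0$ with the following property. Let $\mathbf y_0,\ldots,\mathbf y_{t-1}$ be unit vectors in any Euclidean space $Y$, let $f_j=\mathbf y_j\otimes\mathbf y_j$, and let
$$V=\sum_uc_u\,f_{u_1}\otimes\cdots\otimes f_{u_k},$$
where $u$ ranges over the tuples $t>u_1>\cdots>u_k\geqslant0$ with $0\leqslant k\leqslant t$. Suppose that
$$\Lambda\geqslant\max\{t,\Lambda_*\},\qquad\sum_u|c_u|\leqslant e^\Lambda,\qquad\sum_{j<t-1}\|\mathbf y_{j+1}-\mathbf y_j\|\leqslant\kappa'\Lambda.$$
Then $|\chi_s(V)|\leqslant e^{\varepsilon\Lambda}\|V\|+1$ for all $s\in[-2,2]$.

*Proof*
*Step 1. The functional as a trace.* For a tuple $u$ of length $k$, write $\mathbf y_u=\mathbf y_{u_1}\otimes\cdots\otimes\mathbf y_{u_k}$. Reordering the tensor factors identifies the part of $V$ of length $k$ with the matrix
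$$T_k=\sum_{|u|=k}c_u\mathbf y_u\mathbf y_u^T$$
acting on $Y^{\otimes k}$. Moreover, $\|V\|^2=\sum_k\|T_k\|_F^2$.

A matching $\pi$ is a set of disjoint pairs $\{i,i+1\}$ in $\{1,\ldots,k\}$. Let $X_\pi$ exchange the two tensor factors in each pair, and put
$$O_k=\sum_\pi(-1)^{|\pi|}s^{k-2|\pi|}X_\pi.$$
We have
$$\langle\mathbf y_u,X_\pi\mathbf y_u\rangle=\prod_{\{i,i+1\}\in\pi}\langle f_{u_i},f_{u_{i+1}}\rangle.$$
Expanding (4.10) thus gives
$$\chi_s(V)=\sum_k\operatorname{tr}(O_kT_k).$$
The sum $b_k$ of the absolute values of the coefficients in $O_k$ satisfies $b_k\leqslant2b_{k-1}+b_{k-2}$, so $\|O_k\|\leqslant3^k$. On symmetric tensors, $O_k$ acts as multiplication by the Chebyshev polynomial of the second kind of degree $k$, evaluated at $s/2$. This number has modulus at most $k+1$.

*Step 2. A small subspace that nearly contains every $\mathbf y_u$.* Fix $\gamma\in(0,1)$, to be chosen below, and set
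$$\rho=e^{-5/\gamma},\qquad\kappa'=\gamma\rho/2,\qquad g=\lceil\gamma\Lambda\rceil.$$
Assume that $\gamma\Lambda\geqslant2$, so that $g\leqslant2\gamma\Lambda$.

Divide $\{0,\ldots,t-1\}$ into consecutive intervals, beginning a new one whenever $\mathbf y_j$ is farther than $\rho$ from the first vector of the current interval. There are at most $1+\kappa'\Lambda/\rho\leqslant g$ intervals. Write $\mathbf y_j=\bar{\mathbf y}_j+\mathbf e_j$, where $\bar{\mathbf y}_j$ is the first vector of the interval containing $j$. Then $\|\mathbf e_j\|\leqslant\rho$.

Expand each $\mathbf y_u$ of length $k$ into $2^k$ products. Call a product a *generator* if it has at most $g$ factors of the type $\mathbf e_j$. Let $\Pi_k$ be the orthogonal projector onto the span of the generators of all tuples of length $k$. Then
$$\|\mathbf y_u-\Pi_k\mathbf y_u\|\leqslant2^t\rho^g\leqslant e^{-4\Lambda}.\tag{4.12}$$

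Because $u$ is decreasing, a generator is determined by three pieces of data: the monotone sequence of intervals containing $u_1,\ldots,u_k$, the set of positions of its factors $\mathbf e_j$, and the set of their indices $j$. Each can be chosen in at most $\binom{t+g}{g}$ ways. Hence
$$\operatorname{rank}\Pi_k\leqslant\binom{t+g}{g}^3\leqslant\bigl(e(1+1/\gamma)\bigr)^{6\gamma\Lambda}.\tag{4.13}$$

*Step 3. The norm of $O_k$ on this subspace.* Fix an integer $L\geqslant2$. Divide the positions $1,\ldots,k$ into $h\leqslant\Lambda/L+1$ consecutive blocks of length at most $L$. Let $Q_B$ be the orthogonal projector that symmetrizes the factors in the block $B$. For a set $Z$ of blocks, put
$$Q^Z=\prod_{B\in Z}(I-Q_B)\prod_{B\notin Z}Q_B.$$
These $2^h$ projectors sum to the identity.

A generator has at most $3g$ pairs of unequal adjacent factors. It is therefore fixed by all but at most $3g$ of the $Q_B$. It follows that $Q^Z\Pi_k=0$ whenever $|Z|>3g$.

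Now let $|Z|\leqslant3g$. In the sum defining $O_k$, fix the pairs of $\pi$ that join different blocks. There are at most $2^h$ choices. The sum over the remaining pairs is a signed permutation of tensor factors times a product over the blocks. The factor for $B$ is the operator $O_j$ on the $j\leqslant L$ consecutive positions of $B$ that the fixed pairs leave free. Its norm is at most $3^L$, and its norm on the range of $Q_B$ is at most $L+1$. Thus $\|O_kQ^Z\|\leqslant2^h(L+1)^h3^{3gL}$. Summing over $Z$ gives
$$\|O_k\Pi_k\|\leqslant(4L+4)^{\Lambda/L+1}\,3^{6\gamma L\Lambda}.\tag{4.14}$$

*Step 4. Conclusion.* By (4.12), replacing every $O_k$ by $\Pi_kO_k\Pi_k$ changes $\sum_k\operatorname{tr}(O_kT_k)$ by at most
$$2\cdot3^te^{-4\Lambda}\sum_u|c_u|\leqslant1.$$
Also,
$$|\operatorname{tr}(\Pi_kO_k\Pi_kT_k)|\leqslant\sqrt{\operatorname{rank}\Pi_k}\,\|O_k\Pi_k\|\,\|T_k\|_F.$$
Using (4.13), (4.14) and the Cauchy–Schwarz inequality, we obtain
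$$|\chi_s(V)|\leqslant1+\sqrt{\Lambda+1}\,\bigl(e(1+1/\gamma)\bigr)^{3\gamma\Lambda}(4L+4)^{\Lambda/L+1}\,3^{6\gamma L\Lambda}\,\|V\|.$$
Choose first $L$ large, then $\gamma$ small, and finally $\Lambda_*$ large. The factor multiplying $\|V\|$ is then at most $e^{\varepsilon\Lambda}$. □

The three lemmas combine into the following stability theorem.

**Theorem 4.5**
Let $m\geqslant4$ be even. If the iteration (4.7) satisfies Assumption 4.1, then
$$\limsup_{t\to\infty}\frac1{\Lambda_t}\log\max_{|s|\leqslant E}|P_t(s)|\leqslant0.$$

*Proof*
By induction in (4.9), $V_t$ is a combination of products $f_{u_1}\otimes\cdots\otimes f_{u_k}$ with $t>u_1>\cdots>u_k$. Applying $(E/2)S(f_j)$ to $V_j$ multiplies the sum of the absolute coefficients by at most $E<2$. Hence this sum is at most $e^{\Lambda_t}$ for $V_t$.

Furthermore, $\|\mathbf y_{j+1}-\mathbf y_j\|\leqslant\frac{m-2}2\|\mathbf x_{j+1}-\mathbf x_j\|$. So for every $\varepsilon>0$ and all large $t$, Lemma 4.4 applies with $\Lambda=\Lambda_t$. By (4.11) and Lemma 4.3,
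$$\max_{|s|\leqslant E}|P_t(s)|\leqslant e^{\varepsilon\Lambda_t}\langle\mathbf x_t,N\mathbf x_t\rangle^{1/2}+1.$$
Apply Lemma 4.2 and let $\varepsilon\to0$. □

**Theorem 4.6**
Let $m\geqslant4$ be even and let $\kappa,\delta>0$. There is an integer $K=K(m,\kappa,\delta)$ with the following property. Let $\mathcal A$ be given by (1.1), let $\mathbf x_0$ be a unit vector independent of $\mathcal A$, and fix $K'\geqslant K$. With probability tending to one as $n\to\infty$, every $\kappa$-admissible sequence starting at $\mathbf x_0$ satisfies
$$\lambda_k\geqslant E-\delta\quad\text{for all }k\geqslant K,\qquad\lambda_k\leqslant E+\delta\quad\text{for all }k\leqslant K'.$$
In particular, these bounds hold for SSPM, with $K$ depending only on $m$ and $\delta$.

*Proof*
First, consider an infinite $\kappa$-admissible sequence for $\mathcal T$ starting at $\xi$. We show that $\lambda_k\to E$. By Lemma 3.1 and condition (a), the values $\lambda_k$ increase from $0$ to a limit $\lambda^*\leqslant E$, and $0<\|\mathbf z_k\|\to0$.

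The sequence has the form (4.7), with only the coefficients
$$\eta_{kk}=\eta_k:=\frac{\sin\theta_k}{\|\mathbf z_k\|},\qquad a_{kk}=\cos\theta_k-\eta_k\lambda_k$$
present. Condition (a) implies $\eta_k\neq0$. We have
$$1+\log(1+|\eta_k|)\leqslant w_k\leqslant3+\log(1+|\eta_k|)\tag{4.15}$$
and
$$P_t(s)=\prod_{k<t}\bigl(\cos\theta_k+\eta_k(s-\lambda_k)\bigr).\tag{4.16}$$

To verify Assumption 4.1, note that $\|\mathbf x_{k+1}-\mathbf x_k\|\leqslant\sqrt2\,|\sin\theta_k|$. If $|\eta_k|\leqslant\|\mathbf z_k\|^{-1/2}$, this is at most $\sqrt{2\|\mathbf z_k\|}$. Otherwise it is at most $\sqrt2$, while $w_k\geqslant\frac12\log(1/\|\mathbf z_k\|)$. Hence $\|\mathbf x_{k+1}-\mathbf x_k\|/w_k\to0$, and $\ell_t/\Lambda_t\to0$.

Suppose that $\lambda^*<E$. Each factor in (4.16) has exactly one root, so we may choose $s\in(\lambda^*,E]$ at which no factor vanishes. Put $\Delta=s-\lambda^*>0$. There are two kinds of steps.

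If $\theta_k>0$, condition (a) and (2.4) show that $\theta_k/\|\mathbf z_k\|$, and hence $\eta_k$, is bounded below by a positive constant. Since $\cos\theta_k\geqslant1-\eta_k\|\mathbf z_k\|$, for large $k$ we have
$$\cos\theta_k+\eta_k(s-\lambda_k)\geqslant1+\eta_k\Delta/2.$$

If $\theta_k<0$, condition (b) gives $|\eta_k|\geqslant(2/\pi)\sqrt{\kappa/\|\mathbf z_k\|}$, which tends to infinity. So for large $k$,
$$|\cos\theta_k+\eta_k(s-\lambda_k)|\geqslant|\eta_k|\Delta-1\geqslant1+|\eta_k|\Delta/2.$$

In both cases $|\eta_k|$ is bounded away from zero. By (4.15), there is $c>0$ such that the $k$th factor has modulus at least $e^{cw_k}$ for all large $k$. Therefore $\log|P_t(s)|\geqslant c\Lambda_t-O(1)$, contrary to Theorem 4.5. Thus $\lambda^*=E$.

Second, we claim that there is $K$ such that every $\kappa$-admissible sequence of $K$ steps for $\mathcal T$, starting at $\xi$, has $\lambda_K>E-\delta$. Otherwise there are arbitrarily long such sequences whose values never exceed $E-\delta$. By diagonal extraction, we may assume that each angle $\theta_j$ converges. The residual does not vanish, by Lemma 3.1, so each $\mathbf x_j\in H_j$ depends continuously on the preceding angles. Conditions (a) and (b) are closed. The limit is thus an infinite admissible sequence with $\lambda^*\leqslant E-\delta$, which is impossible.

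Third, we return to $\mathcal A$ and apply Lemma 3.2 with $k=K'$. Every sequence (2.3) starting at $\mathbf x_0$ has $\mathbf x_j\in\iota H_j$ for $j\leqslant K'$. The upper bound in the theorem follows from (3.6) and Lemma 3.1.

For the lower bound, we claim that every $\kappa$-admissible sequence has $\lambda_K\geqslant E-\delta$ once the supremum in (3.6) is below some fixed positive number. If not, take counterexamples for which that supremum tends to zero, and pass to a subsequence along which $\theta_0,\ldots,\theta_{K-1}$ converge. By Lemma 3.1, the points $\iota^{-1}\mathbf x_j$ converge to a $\kappa$-admissible sequence for $\mathcal T$ with $\lambda_K\leqslant E-\delta$. This contradicts the choice of $K$. Monotonicity extends the bound to all $k\geqslant K$.

Finally, by [6] applied to $\pm\mathcal A$, the hypothesis of Lemma 2.2 holds with $M=E_0+1$ and probability tending to one. This gives the assertion about SSPM. □

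## 5. CONSEQUENCES FOR THE ALGORITHMS

In this section, $m\geqslant4$ is even, $\mathcal A$ is given by (1.1), and $\mathbf x_0$ is independent of $\mathcal A$. “With high probability” refers to $n\to\infty$ with all other parameters fixed.

### 5.1. The value returned by SSPM

Algorithm 3.1 of [5] stops as soon as
$$\left|\frac{\lambda_k}{\|\mathcal A\mathbf x_k^p\|}-1\right|\leqslant\epsilon.\tag{5.17}$$

**Corollary 5.1**
For every $\delta>0$ and every sufficiently small fixed $\epsilon>0$, with high probability SSPM stops after a number of iterations bounded independently of $n$ and returns a value in $[E-\delta,E+\delta]$.

*Proof*
We may assume $\delta<E/2$. Take $K$ from Theorem 4.6 and put $M=E_0+1$. By Lemmas 3.1 and 3.2, there is $c>0$ such that, with high probability, $\|\mathbf z_k\|\geqslant c$ for all $k\leqslant K$. For these $k$, the left side of (5.17) is at least
$$\frac{\|\mathbf z_k\|^2}{2(\lambda_k^2+\|\mathbf z_k\|^2)}\geqslant\frac{c^2}{2(M^2+c^2)}.$$
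For smaller $\epsilon$, the algorithm cannot stop by step $K$.

For $k\geqslant K$, we have $\lambda_k\geqslant E/2$, so the left side of (5.17) is at most $4\|\mathbf z_k\|^2/E^2$. Condition (a) gives $\sum_k\|\mathbf z_k\|^2\leqslant2M/\kappa$. The algorithm therefore stops within $O(1/\epsilon)$ further steps, and both bounds of Theorem 4.6 apply. □

For $m=4$, letting first $n\to\infty$ and then $\epsilon\to0$, the returned value is about $96.5\%$ of the largest Z-eigenvalue.

*Remark 1*
The unshifted power method behaves quite differently. For $\mathcal T$, formula (3.5) gives $\mathbf x_{k+1}=W\mathbf x_k^{\otimes p}$, and these vectors are mutually orthogonal. By Lemma 3.2, its objective value on $\mathcal A$ tends to zero in probability after any fixed number of steps. See [19] for a detailed analysis of that method on Gaussian tensors with a planted signal.

*Remark 2*
The random phase of [5] maximizes over $\operatorname{span}\{\mathbf x,\mathbf u\}$, where $\mathbf x$ is the current point. Suppose that $\mathcal A\mathbf x^m>0$ and that $\mathbf u$ is uniform on the sphere and independent of $(\mathcal A,\mathbf x)$. Then the gain tends to zero in probability, so a fixed number of such trials does not close the gap between $E$ and $E_0$.

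To see this, fix $1\leqslant j\leqslant m$. With high probability, $\mathcal A\mathbf x^{m-j}\mathbf u^j$ has a bounded Lipschitz constant in $\mathbf u$, so it concentrates at its conditional mean $\langle\mathcal A,\mathbf x^{\otimes(m-j)}\otimes\mathbb E\mathbf u^{\otimes j}\rangle$. The usual net bound for Gaussian forms shows that this mean is $O(\|\mathbb E\mathbf u^{\otimes j}\|)$ in probability, uniformly in $\mathbf x$. For an independent copy $\mathbf u'$, we have $\|\mathbb E\mathbf u^{\otimes j}\|^2=\mathbb E\langle\mathbf u,\mathbf u'\rangle^j\to0$. Since also $\langle\mathbf x,\mathbf u\rangle\to0$, the objective on the random circle is $(\mathcal A\mathbf x^m)\cos^m\theta+o(1)$.

### 5.2. Testing positive definiteness

In [5, Subsection 5.4], the minimizing version of SSPM is run until a negative value certifies that a tensor is not positive semidefinite. Theorem 4.6 locates the point at which this test stops working in bounded time.

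**Corollary 5.2**
Fix $c>0$ and let $\mathcal B\mathbf x^m=\mathcal A\mathbf x^m+c\|\mathbf x\|^m$.

(a) If $c<E$, then with high probability the test finds a negative value within a number of iterations depending only on $m$ and $c$.

(b) If $E<c<E_0$, then with high probability $\mathcal B$ is not positive semidefinite, yet the test finds no negative value within any prescribed fixed number of iterations.

*Proof*
The added term changes neither the planes nor the minimizers on their unit circles. The iterates are therefore those of SSPM applied to $-\mathcal A$, which has the same law as $\mathcal A$. Apply Theorem 4.6 with $\delta=|E-c|/2$. By [6], the smallest Z-eigenvalue of $\mathcal B$ tends to $c-E_0$. □

## 6. CONCLUSIONS AND DISCUSSIONS

On a Gaussian tensor of even order, SSPM comes arbitrarily close to the threshold $E$ in a number of iterations independent of the dimension. It does so without noise, Hessian eigenvectors or a safeguard on the step. The reason is Theorem 4.5: an iteration that slows down must have subexponential polynomials on $[-E,E]$, whereas admissible steps below the threshold force exponential growth. That theorem allows arbitrary memory, so it also applies to slowly moving methods that project on larger subspaces built from earlier iterates and gradients. For such methods, the growth of the polynomials would have to be checked separately.

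Three questions are not settled here. First, Lemma 4.4 requires $\mathbf x^{\otimes(m-2)}$ to be a tensor square, so the argument does not cover odd orders. Second, $K$ is obtained by compactness, and we give no useful bound on its dependence on $\delta$. Third, the lower bound of Theorem 4.6 holds at all later times, but the upper bound concerns a fixed number of iterations. We do not determine whether SSPM can exceed $E$ by a fixed amount when the number of iterations grows with $n$.
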